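\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\title{Adaptive sparse grids for Hamilton-Jacobi-Bellman equations:\\ threshold error, and complexity for regular periodic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive sparse grid Semi-Lagrangian schemes for possibly degenerate Bellman equations with Lipschitz periodic data. Warin's error bound assumes that the $M$ surpluses omitted from the computed solution are below $\epsilon$. It contains the term $M\epsilon/h$, where $h$ is the time step and $M$ is of order $2^{dN}$ at maximal level $N$. We replace $M$ by $N^d$, which cannot be lowered in general. A randomized correction of the scheme then removes the factor $1/h$ and transfers the assumption to the exact solution, provided that this solution is $C^s$ and the Hamiltonian is $C^{1,\kappa}$ along it, with $s>2+2/\kappa$. If the solution also has mixed derivatives of order $s$, no assumption on surpluses remains, and uniform accuracy $\epsilon$ costs $O(\epsilon^{-8/s})$ operations up to logarithms, in every fixed dimension. Without the condition on the Hamiltonian, the worst case cost of any algorithm is at least of order $\epsilon^{-d/(2s)}$.
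\end{abstract}

\section{Introduction}
We consider the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{hjb}
\partial_t v=F(t,x,\Dc v)\ \text{ in } Y:=[0,T]\times\T^d,\qquad v(0,\cdot)=g,
\end{equation}
where $\T^d=\R^d/\Z^d$, $\Dc v=(v,Dv,D^2v)$, $F=\inf_{a\in A}F_a$ and
\[
F_a(t,x,\Dc v)=\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2v)+b_a\cdot Dv+c_av+f_a .
\]
The coefficients depend on $(t,x)$ and on a control in the complete metric space $A$. The matrix $\sigma_a$ has size $d\times q$ and may vanish. After time reversal, $v$ is the least expected cost of a diffusion with drift $b_a$ and volatility $\sigma_a$, for the running cost $f_a$, the discount rate $-c_a$ and the final cost $g$. Periodicity lets us work on a bounded domain without a boundary error.

The Semi-Lagrangian scheme of Camilli and Falcone \cite{CF} converges at the rate $h^{1/4}$ in the time step \cite{DJ}, but on a full grid its cost is exponential in $d$. Adaptive sparse grids \cite{BG} were combined with Semi-Lagrangian schemes in \cite{BGGK} for first order equations, and by Warin \cite{Warin} for \eqref{hjb}. Suppose that $M$ points of the full grid of mesh $2^{-N}$ are omitted, and that at every date the hierarchical surpluses which the scheme would have computed there are below $\epsilon$. Warin bounds the error by
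\begin{equation}\label{old}
C\Big(h^{1/4}+\frac{2^{-N}}h+M\frac{\epsilon}h\Big).
\end{equation}
(His Theorem 1 displays $2^{-N}$ as second term; its proof and his Theorem 2 give $2^{-N}/h$.) The number of omitted points also appears in the interpolation estimates of \cite{MZ,JR}.

This result has two limitations. On a grid that is really sparse, $M$ is close to $2^{dN}$. Moreover the hypothesis concerns the computed solution, at points where it is never computed. Since sparse interpolation is not monotone, nothing ensures that the computed solution inherits the sparsity of $v$. So \eqref{old} gives no bound on the number of points better than that of the full grid.

Sparse grid methods have since been analyzed for other classes of equations. For deterministic control, Kang and Wilcox \cite{KW} solve a boundary value problem at each node. Taking its accuracy as given, they show that interpolation amplifies it only by a logarithmic factor. Chassagneux, Chen, Frikha and Zhou \cite{CCFZ} obtain a complexity exponent independent of $d$, in mean square, for semilinear uniformly elliptic equations with smooth periodic coefficients and under a smallness condition. For linear equations, the sequential control variates of Gobet and Maire \cite{GM} (see also \cite{Munos}) are coupled with sparse interpolation in \cite{BMNP}. None of these results covers a controlled diffusion coefficient.

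We prove the following.
\begin{itemize}
\item For Lipschitz data and under the above hypothesis on the surpluses, $M$ can be replaced by $N^d$ in \eqref{old} (Theorem \ref{th1}). For linear interpolation the scheme is that of \cite{Warin}, and $N^d$ is optimal (Proposition \ref{sharp}). For higher degrees we use a more local truncation than \cite{Warin}.
\item Suppose that $v\in C^s$ and that $F$ is $C^{1,\kappa}$ along $v$, with $s>2+2/\kappa$. With $2^{-N}\approx\epsilon=h^s$, a corrected scheme has error $CN^d\epsilon$ with high probability (Theorem \ref{th2}). The hypothesis on the surpluses now bears on the \emph{exact} solution only. The computed grids lie between those obtained by refining on $v$ itself with the thresholds $2\epsilon$ and $\epsilon/2$. This is our main result. It needs no ellipticity, no smallness, and only Lipschitz coefficients.
\item If in addition $v$ has mixed derivatives of order $s$, that hypothesis holds automatically. Accuracy $\epsilon$ then costs $O(\epsilon^{-8/s})$ operations up to logarithms, or $O(\epsilon^{-14/s})$ with a deterministic variant (Corollary \ref{cor}). One minimization of the Hamiltonian counts as one operation. The constants and the powers of the logarithms depend on $d$.
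\item Mixed regularity alone is not enough. Without the condition on $F$, any algorithm needs at least $c\,\epsilon^{-d/(2s)}$ evaluations of the data in the worst case (Theorem \ref{th3}).
\end{itemize}

The correction draws on several known ideas. As in \cite{LS}, past approximations select the controls, and costs are summed along whole paths. They also serve as control variates, as in \cite{GM,Munos}. The loss due to the selected control is superlinear, as in the Newton interpretation of policy iteration \cite{PB}, and this pays for a loss of two derivatives, as in \cite{Moser}. A limiter in the spirit of filtered schemes \cite{FO} keeps Theorem \ref{th1} valid for the corrected scheme.

We first recall the time discretization and the sparse interpolators, and describe truncation and adaptation. We then analyze the schemes, and end with two explicit examples that give the lower bounds. No numerical experiment is reported.

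\section{Regularity results and time discretization}
We write $\|\cdot\|_\infty$ for the supremum norm on $\T^d$. The norm $|w|_1$ of a function on $Y$ is the sum of $\sup|w|$ and of its Lipschitz constant for the distance $|x-y|+|t-t'|^{1/2}$. Throughout the paper,
\begin{equation}\label{coeff}
\sup_a\big(|g|_1+|\sigma_a|_1+|b_a|_1+|c_a|_1+|f_a|_1\big)\le K .
\end{equation}
Constants $C$, and the meaning of ``$h$ small'', depend only on $d,q,T,K$, on the degree $p$ below, and on the constants in the regularity assumptions in force.

Let $\Xi$ consist of the $q$ coordinate vectors of $\R^q$ and their opposites. For a step $\delta>0$, the feet of the characteristics are
\[
y^\xi_{a,\delta}(t,x)=x+\delta\, b_a(t,x)+\sqrt{q\delta}\,\sigma_a(t,x)\xi,\qquad \xi\in\Xi .
\]
For $\xi$ uniform on $\Xi$ and $\delta\le1$, the increment $y^\xi_{a,\delta}-x$ has mean $\delta b_a$, second moment $\delta\sigma_a\sigma_a^T+O(\delta^2)$, and third and fourth moments $O(\delta^2)$. Taylor's formula gives
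\begin{equation}\label{taylor}
\Big|\frac1{2q}\sum_{\xi}\psi(y^\xi_{a,\delta})-\psi(x)-\delta\Big(\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2\psi)+b_a\cdot D\psi\Big)(x)\Big|\le C\delta^2\max_{k\le4}\|D^k\psi\|_\infty .
\end{equation}

Let $h=T/n$ and $t_j=jh$. The time scheme is $v_h(0)=g$, $v_h(t_j)=S_jv_h(t_{j-1})$, where
\[
S_j\psi(x)=\inf_{a\in A}\Big[\frac1{2q}\sum_\xi\psi\big(y^\xi_{a,h}(t_{j-1},x)\big)+hc_a(t_{j-1},x)\psi(x)+hf_a(t_{j-1},x)\Big].
\]
For bounded functions $\psi_1,\psi_2$ we have
\begin{equation}\label{stab}
\|S_j\psi_1-S_j\psi_2\|_\infty\le(1+Kh)\|\psi_1-\psi_2\|_\infty .
\end{equation}
We use the following results of \cite{DJ}, in the form given in \cite[Propositions 1 and 2]{Warin}.

\begin{proposition}\label{time}
Under \eqref{coeff}, equation \eqref{hjb} has a unique viscosity solution with $|v|_1<\infty$. For $h$ small and $0\le j\le n$, we have $\Lip v_h(t_j)\le C$ and $\|v_h(t_j)-v(t_j)\|_\infty\le Ch^{1/4}$.
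\end{proposition}

\section{Sparse grid interpolation}
We use the hierarchical basis of degree $p\ge1$ of \cite{BG}. For $p\le3$ it is the periodic form of the basis with boundary points used in \cite{Warin}.

In dimension one, the node $0$ has level $0$ and basis function $1$. The nodes of level $l\ge1$ are the points $z=i2^{-l}\in(0,1)$ with $i$ odd. The function $\phi_z$ vanishes outside the support $[z-2^{-l},z+2^{-l}]$, whose end point of level $l-1$ is the father of $z$. If $p=1$, $\phi_z$ is the hat function. If $p\ge2$, it is given on its support by the polynomial of degree $\min(p,l+1)$ which equals $1$ at $z$ and vanishes at the end points, in $[0,1]$, of the supports of $z$ and of its ancestors of level at least $\max(1,l-p+2)$.

In dimension $d$ we take tensor products. A node $z$ has a multi-level $\underline l(z)$, and fathers and sons are defined direction by direction. The full grid $P_N=\{z:|\underline l(z)|_\infty\le N\}$, $N\ge1$, is the lattice of mesh $2^{-N}$. Every function $u$ on $P_N$ has a unique expansion
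\begin{equation}\label{expand}
u=\sum_{z\in P_N}\alpha_z(u)\phi_z\quad\text{on }P_N .
\end{equation}
The surplus $\alpha_z(u)$ depends only on the values of $u$ at $z$ and at its ancestors. A \emph{grid} is a nonempty set $G\subset P_N$ which contains the fathers of its points. The interpolator
\[
I_Gu=\sum_{z\in G}\alpha_z(u)\phi_z
\]
therefore uses only the values of $u$ on $G$.

We need three classical estimates, with a constant $C_0=C_0(d,p)\ge1$:
\begin{align}
\sum_{z\in P_N}|\phi_z(x)|&\le C_0N^d, \label{I1}\\
|\alpha_z(u)|&\le C_0\max_{P_N}|u|,\qquad z\in P_N, \label{I2}\\
|\alpha_z(u)|&\le C_0\,2^{-(p+1)|\underline l(z)|_1}\max_{|\underline k|_\infty\le p+1}\|\partial^{\underline k}u\|_\infty . \label{I3}
\end{align}
The first holds because the $\phi_z$ are uniformly bounded, and at most one function of each multi-level is nonzero at $x$. For the other two, note that in dimension one $\alpha_z(u)$ is the error at $z$ of a Lagrange interpolant of $u$. Its nodes lie in $2^{-l}\Z$ within distance $2^{p-l}$ of $z$, and its degree is $p$ as soon as $l\ge p$. The resulting bounds are applied in each direction in turn.

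\section{Truncation and spatial adaptation}
The truncated interpolator $I_G^cu(x)$ is the projection of $I_Gu(x)$ on the interval spanned by the values of $I_Gu$ at the $2^d$ vertices of the half-open cell of $P_N$ containing $x$. For $p=1$ we have $I^c_G=I_G$. The truncation of \cite{Warin} uses instead the nodes of anisotropic supports containing $x$, which may be far from $x$.

\begin{lemma}\label{interp}
Let $G$ be a grid, $u$ a function on $P_N$, and $\psi$ a Lipschitz function on $\T^d$.
\begin{enumerate}
\item[(a)] If $|\alpha_z(u)|\le\epsilon$ for all $z\in P_N\setminus G$, then $|I_Gu-u|\le C_0N^d\epsilon$ on $P_N$.
\item[(b)] $\|I^c_Gu-\psi\|_\infty\le\max_{P_N}|I_Gu-\psi|+\sqrt d\,2^{-N}\Lip\psi$.
\item[(c)] If $G\subset P_{N'}$ with $4^{N'-N}\le h$, and $h$ is small, then
\[
\|I_Gu-\psi\|_\infty\le(1+Ch)\max_{P_N}|I_Gu-\psi|+C2^{-N'}\Lip\psi .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
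Part (a) follows from \eqref{expand} and \eqref{I1}. For (b), the number $I^c_Gu(x)$ lies between the values of $I_Gu$ at two points of $P_N$ within distance $\sqrt d\,2^{-N}$ of $x$.

For (c), let $\pi$ be a polynomial of degree at most $p$ on $[0,1]$. The maximum of $|\pi|$ is attained at an end point or at a critical point, and $\max|\pi''|\le C\max|\pi|$. Hence $\max|\pi|$ exceeds the maximum over the multiples of $2^{N'-N}$ by at most $C4^{N'-N}\max|\pi|\le Ch\max|\pi|$. Let $\bar\psi$ be the multilinear interpolant of $\psi$ on $P_{N'}$. On each closed cell of $P_{N'}$, the function $I_Gu-\bar\psi$ has degree at most $p$ in each variable. Applying the previous bound in each direction gives
\[
\|I_Gu-\bar\psi\|_\infty\le(1-Ch)^{-d}\max_{P_N}|I_Gu-\bar\psi| .
\]
We conclude with $\|\bar\psi-\psi\|_\infty\le\sqrt d\,2^{-N'}\Lip\psi$.
\end{proof}

We now fix a root grid $G^0$. Refinement with threshold $\epsilon$ starts from $G^0$. It repeatedly adds the sons in $P_N$ of every point with $|\alpha_z(u)|>\epsilon$, together with their missing ancestors. We denote the result by $\Gc(u,\epsilon)$; the function $u$ is evaluated only there. Call a grid \emph{$(u,\epsilon)$-closed} if it contains $G^0$ and the sons in $P_N$ of all its points with $|\alpha_z(u)|>\epsilon$. Then $\Gc(u,\epsilon)$ is the smallest $(u,\epsilon)$-closed grid.

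\begin{lemma}\label{refine}
If $\max_{P_N}|u-\psi|\le\epsilon/(2C_0)$, then $\Gc(\psi,2\epsilon)\subset\Gc(u,\epsilon)\subset\Gc(\psi,\epsilon/2)$.
\end{lemma}
\begin{proof}
By \eqref{I2}, the surpluses of $u$ and $\psi$ differ by at most $\epsilon/2$. So $\Gc(u,\epsilon)$ is $(\psi,2\epsilon)$-closed, and $\Gc(\psi,\epsilon/2)$ is $(u,\epsilon)$-closed.
\end{proof}

\section{Discretized schemes and convergence analysis}
At a date $t$, a scheme defines nodal values $u(t,z)$ for all $z\in P_N$, but computes them only on a grid $G(t)$. The approximation of $v(t)$ is
\begin{equation}\label{vt}
\tilde v(t)=I^c_{G(t)}u(t).
\end{equation}
We consider schemes such that, for some $\tau\ge0$,
\begin{equation}\label{scheme}
u(0)=g,\qquad |u(t_j)-S_j\tilde v(t_{j-1})|\le\tau\quad\text{on }P_N,\quad 1\le j\le n .
\end{equation}
The update of \cite{Warin} is the case $\tau=0$.

\subsection{Convergence rate for Lipschitz solutions}
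\begin{assumption}\label{A1}
For $0\le j\le n$ and $z\in P_N\setminus G(t_j)$, we have $|\alpha_z(u(t_j))|\le\epsilon$.
\end{assumption}

\begin{theorem}\label{th1}
Under \eqref{coeff} and Assumption \ref{A1}, for every $p\ge1$ and $h$ small, a scheme \eqref{vt}--\eqref{scheme} satisfies
\[
\|\tilde v(t_j)-v_h(t_j)\|_\infty\le \frac Ch\big(2^{-N}+N^d\epsilon+\tau\big),\qquad 0\le j\le n .
\]
In particular, if $\tau\le h^{5/4}$,
\begin{equation}\label{new}
\|\tilde v(t_j)-v(t_j)\|_\infty\le C\Big(h^{1/4}+\frac{2^{-N}}h+N^d\frac\epsilon h\Big).
\end{equation}
If all the grids lie in $P_{N'}$ with $4^{N'-N}\le h$, both bounds also hold without truncation, with $2^{-N'}$ in place of $2^{-N}$.
\end{theorem}
\begin{proof}
Let $e_j=\|\tilde v(t_j)-v_h(t_j)\|_\infty$ and $e_{-1}=0$. By Lemma \ref{interp}(a), \eqref{scheme} and \eqref{stab},
\[
\max_{P_N}|I_{G(t_j)}u(t_j)-v_h(t_j)|\le C_0N^d\epsilon+\tau+(1+Kh)e_{j-1}.
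\]
We apply Lemma \ref{interp}(b) with $\psi=v_h(t_j)$, which is Lipschitz by Proposition \ref{time}, and get
\[
e_j\le(1+Ch)e_{j-1}+C(2^{-N}+N^d\epsilon+\tau).
\]
The discrete Gronwall lemma gives the first bound, and Proposition \ref{time} the second. Without truncation, we use part (c) of the lemma instead of (b).
\end{proof}

\begin{remark}
If at most $M$ points are omitted, the sum behind Lemma \ref{interp}(a) has at most $M$ terms, so $N^d$ may be replaced by $\min(M,N^d)$. For $p\ge2$, the sign condition on $c_a$ and the two auxiliary schemes of \cite[Theorem 2]{Warin} are not needed.
\end{remark}

\subsection{A corrected scheme}
We fix an integer $s\ge5$ and set
\begin{equation}\label{param}
\epsilon=h^s,\qquad N=\lceil\log_2(1/\epsilon)\rceil,\qquad L=\lceil N^{d+1}h^{-3}\rceil,\qquad m=\lceil N^{2d+2}h^{-2}\rceil .
\end{equation}
To start the scheme we insert dates in $(0,h)$. The dates $\theta_0<\dots<\theta_J$ are
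\[
0,\ 2^{-N}h,\ 2^{1-N}h,\ \dots,\ h/2,\ h,\ 2h,\ 3h,\ \dots,\ T .
\]
The steps $h_j=\theta_j-\theta_{j-1}$ satisfy $h_j\le h_{j+1}\le2h_j$ and $h_j\le h$, and $J=N+n\le C/h$.

\paragraph{Predictor.}
Fix a compactly supported piecewise polynomial $\chi\in C^4(\R)$ such that $\sum_{i\in\Z}\pi(i)\chi(x-i)=\pi(x)$ for every polynomial $\pi$ of degree less than $s$. One obtains such a kernel by blending the Lagrange interpolants on $s$ consecutive integers with the translates of a quintic B-spline. Set
\[
Q\psi(x)=\sum_{\underline i\in\Z^d}\psi(\underline i/n)\prod_{k=1}^d\chi(nx_k-i_k).
\]
This sum has a bounded number of nonzero terms. For $0\le k\le4$,
\begin{equation}\label{Q}
\|D^kQ\psi\|_\infty\le Ch^{-k}\|\psi\|_\infty,\qquad \|D^k(Q\psi-\psi)\|_\infty\le Ch^{s-k}\|\psi\|_{C^s}.
\end{equation}
The second bound follows by subtracting the Taylor polynomial of degree $s-1$ at $x$.

We define the predictor $w_j$ on $[\theta_{j-1},\theta_j]\times\T^d$. For $j\le s$ it is $Q\tilde v(0)$. For $j>s$ it is the polynomial in $t$ of degree less than $s$ which equals $Q\tilde v(\theta_i)$ at $t=\theta_i$, $j-s\le i<j$. Thus $w_1,\dots,w_j$ are known before the date $\theta_j$ is treated.

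\paragraph{Characteristics.}
We split each $[\theta_{j-1},\theta_j]$ into $L$ equal parts. This gives times $r_0<r_1<\cdots$ with $r_{jL}=\theta_j$, and steps $\delta_i=r_{i+1}-r_i$. In any expression with index $i$, the letter $w$ denotes the predictor of the interval containing $[r_i,r_{i+1}]$. By a fixed rule, we select a control $a=a_i(x)$ such that
\begin{equation}\label{greedy}
F_a(r_i,x,\Dc w(r_i,x))\le F(r_i,x,\Dc w(r_i,x))+\epsilon^2 .
\end{equation}
With this control, we set for a smooth function $\psi$
\begin{align*}
B_i\psi(x,\xi)={}&\delta_i\big[F_a(r_i,x,\Dc\psi(r_i,x))-\partial_t\psi(r_i,x)\big]\\
&+\psi(r_{i+1},x)-\big(1+\delta_ic_a(r_i,x)\big)\psi\big(r_i,y^\xi_{a,\delta_i}(r_i,x)\big).
\end{align*}
A bar will denote the mean over $\xi\in\Xi$. By \eqref{taylor}, $\bar B_i\psi=\delta_if_a+O(\delta_i^2)$, so $B_i\psi$ plays the role of a running cost.

Given a date $\theta_j$ and a node $z$, we draw independent uniform $\xi_i\in\Xi$. We start from $X_{jL}=z$, $\beta_{jL}=1$, and set for $i=jL-1,\dots,0$, with $a=a_i(X_{i+1})$,
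\[
X_i=y^{\xi_i}_{a,\delta_i}(r_i,X_{i+1}),\qquad \beta_i=\big(1+\delta_ic_a(r_i,X_{i+1})\big)\beta_{i+1}.
\]
The cost of this path is
\begin{equation}\label{U}
U=\beta_0\,g(X_0)+\sum_{i<jL}\beta_{i+1}B_iw(X_{i+1},\xi_i).
\end{equation}

\paragraph{Algorithm.}
Set $u(0)=g$, $G(0)=\Gc(g,\epsilon)$, and define $\tilde v(0)$ by \eqref{vt}. For $j=1,\dots,J$:
\begin{enumerate}
\item For $z\in P_N$, let $\hat u(\theta_j,z)$ be the mean of $m$ independent copies of \eqref{U}, built with new draws.
\item If $\theta_j<h$, set $u(\theta_j,z)=\hat u(\theta_j,z)$. If $\theta_j=t_k$, let $u(\theta_j,z)$ be the point closest to $\hat u(\theta_j,z)$ in the interval of center $S_k\tilde v(t_{k-1})(z)$ and radius $h^{5/4}$.
\item Set $G(\theta_j)=\Gc(u(\theta_j),\epsilon)$, and define $\tilde v(\theta_j)$ by \eqref{vt}.
\end{enumerate}
Steps 1 and 2 are carried out only at the nodes requested by step 3. Because of the limiter in step 2, \eqref{scheme} holds with $\tau=h^{5/4}$, so Theorem \ref{th1} applies to every realization.

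\subsection{Convergence rate for regular solutions}
\begin{assumption}\label{A2}
There are $\kappa\in(0,1]$ and $K'$ such that $s>2+2/\kappa$ and:
\begin{enumerate}
\item[(i)] $v\in C^s(Y)$, with norm at most $K'$;
\item[(ii)] for each $(t,x)\in Y$ there is a linear form $\Gamma$ such that, for $|Z|\le1$,
\[
|F(t,x,\Dc v(t,x)+Z)-F(t,x,\Dc v(t,x))-\Gamma Z|\le K'|Z|^{1+\kappa}.
\]
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (ii) holds with $\kappa=1$, so that $s=5$ is enough, in the following situation. The coefficients $\sigma_a,b_a,c_a$ are uniformly Lipschitz in $a$, and there is $\mu>0$ such that at each point some minimizer $a^*$ satisfies $F_a(\Dc v)\ge F(\Dc v)+\mu\dist(a,a^*)^2$ for all $a$. Indeed,
\[
0\ge F(\Dc v+Z)-F_{a^*}(\Dc v+Z)\ge\inf_{\rho\ge0}(\mu\rho^2-C\rho|Z|)=-C^2|Z|^2/(4\mu).
\]
No regularity of $a^*$ in $(t,x)$ is assumed.
\end{remark}

\begin{lemma}\label{pred}
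Let Assumption \ref{A2}(i) hold. Suppose that $\|\tilde v(\theta_i)-v(\theta_i)\|_\infty\le e$ for all $i<j$, where $e\ge\epsilon$. Then $E=w_j-v$ satisfies, on $[\theta_{j-1},\theta_j]\times\T^d$,
\[
|D^kE|\le Ceh^{-k}\quad(0\le k\le4),\qquad |\partial_t^2E|\le Ceh_j^{-2}.
\]
\end{lemma}
\begin{proof}
By \eqref{Q} and $h^s\le e$, the functions $E^i=Q\tilde v(\theta_i)-v(\theta_i)$, $i<j$, satisfy $|D^kE^i|\le Ceh^{-k}$.

If $j\le s$, then $E=E^0+v(0)-v(t)$ and $h_j\le\theta_j\le C\epsilon$. Both bounds follow, since $v\in C^5$ and $h_j^2\le Ce$.

If $j>s$, let $\Pi$ denote Lagrange interpolation in time at $\theta_{j-s},\dots,\theta_{j-1}$. These dates are at least $2^{-s}h_j$ apart and lie within distance $sh_j$ of $\theta_j$. So on $[\theta_{j-1},\theta_j]$ the Lagrange basis polynomials are $O(1)$, and their second derivatives are $O(h_j^{-2})$. In the decomposition $E=\Pi[(E^i)_i]+(\Pi v-v)$, the first term therefore obeys both bounds. Subtracting Taylor polynomials in time gives $|D^k(\Pi v-v)|\le Ch_j^{s-k}$ and $|\partial_t^2(\Pi v-v)|\le Ch_j^{s-2}$. This suffices, because $h_j\le h$ and $h^s\le e$.
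\end{proof}

The next lemma shows that the new nodal values are much more accurate than the interpolants used to compute them. This is what stops the errors from accumulating.

\begin{lemma}\label{nodal}
Let Assumption \ref{A2} hold and let $h$ be small. Fix the draws made before the date $\theta_j$, and suppose that $\|\tilde v(\theta_i)-v(\theta_i)\|_\infty\le e$ for all $i<j$, where $\epsilon\le e\le h^3$. Then for each $z\in P_N$ we can write $\hat u(\theta_j,z)-v(\theta_j,z)=\mathcal B+\mathcal M$, with
\begin{gather}
|\mathcal B|\le C\Big(\epsilon^2+(eh^{-2})^{1+\kappa}+\frac{e}{Lh^3}\Big),\label{bias}\\
\mathbb P(|\mathcal M|>\lambda)\le2\exp\Big(-\frac{\lambda^2mh^2}{Ce^2}\Big),\qquad\lambda>0.\label{mart}
\end{gather}
\end{lemma}
\begin{proof}
Let $E=w-v$. Lemma \ref{pred} applies on each of the first $j$ intervals. With $a=a_i(x)$, define
\[
\rho_i(x)=(F_a-F)(r_i,x,\Dc v(r_i,x))\ge0,\qquad \Delta_i=B_iw-B_iv .
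\]
Since $v$ is a classical solution of \eqref{hjb},
\begin{equation}\label{tele}
B_iv(x,\xi)-\delta_i\rho_i(x)=v(r_{i+1},x)-(1+\delta_ic_a)\,v(r_i,y^\xi_{a,\delta_i}).
\end{equation}
Take $(x,\xi)=(X_{i+1},\xi_i)$, multiply by $\beta_{i+1}$ and sum over $i$. The right side telescopes to $v(\theta_j,z)-\beta_0g(X_0)$. Hence, on every path,
\begin{equation}\label{ident}
U-v(\theta_j,z)=\sum_{i<jL}\beta_{i+1}(\delta_i\rho_i+\bar\Delta_i)(X_{i+1})+\sum_{i<jL}\beta_{i+1}(\Delta_i-\bar\Delta_i)(X_{i+1},\xi_i).
\end{equation}
Let $\mathcal B$ and $\mathcal M$ be the means of these two sums over the $m$ paths. Note that $0<\beta_i\le\exp(KT)$.

\emph{Loss due to the control.} Write $\Theta=\Dc v(r_i,x)$ and $Z=\Dc E(r_i,x)$, so that $|Z|\le Ceh^{-2}\le1/2$. We omit the arguments $(r_i,x)$. Since $F_a$ is affine, \eqref{greedy} and Assumption \ref{A2}(ii) give
\begin{align*}
F_a(\Theta)&=2F_a(\Theta+Z)-F_a(\Theta+2Z)\\
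&\le2F(\Theta+Z)+2\epsilon^2-F(\Theta+2Z)\le F(\Theta)+2\epsilon^2+6K'|Z|^{1+\kappa}.
\end{align*}
Therefore
\begin{equation}\label{loss}
\sum_{i<jL}\delta_i\sup\rho_i\le C\big(\epsilon^2+(eh^{-2})^{1+\kappa}\big).
\end{equation}

\emph{Time discretization.} The term $f_a$ cancels in $\Delta_i$, so that
\begin{align*}
\Delta_i(x,\xi)={}&\delta_i\big[\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2E)+b_a\cdot DE+c_aE-\partial_tE\big](r_i,x)\\
&+E(r_{i+1},x)-(1+\delta_ic_a)E(r_i,y^\xi_{a,\delta_i}).
\end{align*}
Suppose that $[r_i,r_{i+1}]\subset[\theta_{k-1},\theta_k]$, so that $\delta_i=h_k/L$. By \eqref{taylor}, Taylor's formula in time and Lemma \ref{pred},
\[
|\bar\Delta_i|\le C\delta_i^2\,e\,(h_k^{-2}+h^{-4})\le CeL^{-2}h^{-2}.
\]
There are at most $JL\le CL/h$ indices, so
\begin{equation}\label{cons}
\sum_{i<jL}\sup|\bar\Delta_i|\le\frac{Ce}{Lh^3}.
\end{equation}
Estimates \eqref{loss} and \eqref{cons} prove \eqref{bias}.

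\emph{Fluctuation.} Only the last term of $\Delta_i$ depends on $\xi$, so
\[
|\Delta_i-\bar\Delta_i|\le C\sqrt{\delta_i}\,\|DE(r_i)\|_\infty\le Ceh^{-1}\sqrt{\delta_i}.
\]
Order the draws path by path, with $i$ decreasing in each path. Then $\mathcal M$ is a sum of martingale differences bounded by $Ceh^{-1}\sqrt{\delta_i}/m$. The squares of these bounds add up to at most $Ce^2/(mh^2)$, and the Azuma-Hoeffding inequality gives \eqref{mart}.
\end{proof}

The last assumption says that refinement would succeed if it were given the exact solution.

\begin{assumption}\label{A3}
For $0\le j\le J$ and $z\in P_N\setminus\Gc(v(\theta_j),2\epsilon)$, we have $|\alpha_z(v(\theta_j))|\le2\epsilon$.
\end{assumption}

We count as one operation an arithmetic operation, a comparison, a random draw, an evaluation of the data, or a selection \eqref{greedy}. The limiter is not included in the count. It adds one update of the uncorrected scheme per grid point and date, and the next theorem holds with or without it.

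\begin{theorem}\label{th2}
Let \eqref{coeff} and Assumption \ref{A2} hold, let $p\ge1$, and let $h$ be small. Take the parameters \eqref{param} and any root grid for which Assumption \ref{A3} holds. Then, with probability at least $1-\epsilon$, the corrected scheme satisfies for all $0\le j\le J$
\begin{gather}
\|\tilde v(\theta_j)-v(\theta_j)\|_\infty\le CN^d\epsilon,\label{main}\\
\Gc(v(\theta_j),2\epsilon)\subset G(\theta_j)\subset\Gc(v(\theta_j),\epsilon/2),\label{sand}
\end{gather}
and it uses at most $CN^{4d+4}\,\epsilon^{-7/s}\max_j\#\Gc(v(\theta_j),\epsilon/2)$ operations.
\end{theorem}
\begin{proof}
Let $\Omega_j$ be the event that $\max_{P_N}|u(\theta_i)-v(\theta_i)|\le\epsilon/(2C_0)$ for all $i\le j$. The event $\Omega_0$ is certain.

\emph{Consequences of $\Omega_j$.} Lemma \ref{refine} gives \eqref{sand}. Omitting the date $\theta_j$, we have on $P_N$
\[
I_Gu-v=\sum_{z\in G}\alpha_z(u-v)\phi_z-\sum_{z\in P_N\setminus G}\alpha_z(v)\phi_z .
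\]
Every coefficient is at most $2\epsilon$ in absolute value, by \eqref{I2}, \eqref{sand} and Assumption \ref{A3}. Since $2^{-N}\le\epsilon$, \eqref{I1} and Lemma \ref{interp}(b) give
\[
\|\tilde v(\theta_j)-v(\theta_j)\|_\infty\le e:=\Big(2C_0+\sqrt d\,\sup_t\Lip v(t)\Big)N^d\epsilon .
\]
This is \eqref{main}. The number $e$ does not depend on $j$, and $\epsilon\le e\le h^3$ for $h$ small.

\emph{From $\Omega_{j-1}$ to $\Omega_j$.} On $\Omega_{j-1}$, Lemma \ref{nodal} applies with this $e$. By \eqref{param},
\[
\frac{|\mathcal B|}{\epsilon}\le C\Big(\epsilon+N^{2d}h^{(s-2)(1+\kappa)-s}+\frac1N\Big).
\]
The exponent of $h$ is positive because $s>2+2/\kappa$. So $|\mathcal B|\le\epsilon/(4C_0)$ for $h$ small. By \eqref{mart}, the conditional probability that $|\mathcal M|>\epsilon/(4C_0)$ is at most $2\exp(-N^2/C)$. Outside an event of conditional probability at most $2^{dN+1}\exp(-N^2/C)$, we thus have
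\[
\max_{P_N}|\hat u(\theta_j)-v(\theta_j)|\le\epsilon/(2C_0).
\]
The limiter is then inactive. Indeed, if $\theta_j=t_k$, then \eqref{taylor} and \eqref{hjb} give $\|S_kv(t_{k-1})-v(t_k)\|_\infty\le Ch^2$. With \eqref{stab} we get, on $P_N$,
\[
|\hat u(t_k)-S_k\tilde v(t_{k-1})|\le\epsilon+Ch^2+(1+Kh)e\le h^{5/4}.
\]
So $\Omega_j$ holds. Summing over the dates, $\Omega_J$ fails with probability at most $J2^{dN+1}\exp(-N^2/C)$, which is less than $\epsilon$ for $h$ small.

\emph{Cost.} A value of $\tilde v$ involves $O(N^d)$ basis functions, and each surplus is found in a sorted table with $O(N)$ comparisons. One step of a path needs one selection \eqref{greedy} and $O(1)$ values of $\tilde v$, hence $O(N^{d+1})$ operations. A node requires at most $mJL\le CN^{3d+3}h^{-6}$ steps, which dominates the cost of inserting it and computing its surplus. There are $J\le C/h$ dates, $h^{-7}=\epsilon^{-7/s}$, and \eqref{sand} bounds the number of nodes.
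\end{proof}

\subsection{Complexity under mixed regularity}
\begin{corollary}\label{cor}
Let \eqref{coeff} and Assumption \ref{A2} hold. Suppose that the space derivatives $\partial^{\underline k}v$, $|\underline k|_\infty\le p+1$, are continuous and bounded by $K'$ on $Y$. Take the parameters \eqref{param}, with $h$ small, and the regular sparse grid
\[
G^0=\{z\in P_N:\ 2^{(p+1)|\underline l(z)|_1}\le N/\epsilon\}.
\]
\begin{enumerate}
\item[(a)] With probability at least $1-\epsilon$, the corrected scheme satisfies \eqref{main} at all dates and uses at most $CN^{5d+5}\epsilon^{-1/(p+1)-7/s}$ operations.
\item[(b)] A deterministic variant satisfies \eqref{main} at all dates with at most $CN^C\epsilon^{-9/(p+1)-5/s}$ operations.
\end{enumerate}
For $p=s-1$ the exponents are $8/s$ and $14/s$.
\end{corollary}
\begin{proof}
(a) By \eqref{I3}, a node with $|\alpha_z(v(t))|>\epsilon/2$ satisfies $2^{(p+1)|\underline l(z)|_1}\le2C_0K'/\epsilon$. For $N$ large, this node and its sons in $P_N$ belong to $G^0$. So Assumption \ref{A3} holds, and $\Gc(v(t),\epsilon/2)=G^0$. A multi-level $\underline l$ carries at most $2^{|\underline l|_1}$ nodes, whence $\#G^0\le CN^{d+1}\epsilon^{-1/(p+1)}$. Theorem \ref{th2} gives the result.

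(b) We replace sampling by the recombination of Litterer and Lyons \cite{LL}. Let $V$ be the span of all the $\phi_z$ with $2^{(p+1)|\underline l(z)|_1}\le\epsilon^{-2}$. This space contains the constants, and its dimension is $M'\le CN^d\epsilon^{-2/(p+1)}$. By \eqref{I3}, the hierarchical series of $v(t)$ converges uniformly. Its sum equals $v(t)$ at the dyadic points, hence everywhere. Summing its tail shows that $v(t)$ is within $CN^d\epsilon^2$ of $V$.

Start from the unit mass $\mu_{jL}$ at $z$. Given $\mu_{i+1}$, define $\mu'_i$ by
\[
\int\psi\,d\mu'_i=\int(1+\delta_ic_a)\frac1{2q}\sum_\xi\psi\big(y^\xi_{a,\delta_i}(r_i,x)\big)\,d\mu_{i+1}(x),\qquad a=a_i(x).
\]
Let $\mu_i$ be a positive measure with at most $M'$ atoms and with the same integrals as $\mu'_i$ on $V$. It is obtained by Carath\'eodory's reduction. Any $M'+1$ atoms carry a nonzero signed measure that annihilates $V$, and subtracting a suitable multiple of it removes an atom while preserving positivity. With Gaussian elimination, the whole reduction costs $O(M'^4)$ operations. In step 1 of the algorithm we now set
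\[
\hat u(\theta_j,z)=\int g\,d\mu_0+\sum_{i<jL}\int\bar B_iw\,d\mu_{i+1}.
\]
Averaging \eqref{tele} over $\xi$, integrating against $\mu_{i+1}$ and summing gives
\[
\hat u(\theta_j,z)-v(\theta_j,z)=\sum_{i<jL}\int(\delta_i\rho_i+\bar\Delta_i)\,d\mu_{i+1}+\sum_{i<jL}\int v(r_i)\,d(\mu_i-\mu'_i).
\]
All these measures have mass at most $\exp(KT)$. Under the hypothesis of Lemma \ref{nodal}, the first sum obeys \eqref{bias}, by \eqref{loss} and \eqref{cons}. The second is bounded by $CJLN^d\epsilon^2\le CN^{2d+1}h^{s-4}\epsilon=o(\epsilon)$. The induction in the proof of Theorem \ref{th2} therefore goes through with no exceptional event. Finally, there are at most $J^2L\,\#G^0\le CN^{2d+2}\epsilon^{-1/(p+1)-5/s}$ reductions.
\end{proof}

\section{Examples}
In this section $T=1$.

\subsection{A problem without control}
\begin{proposition}\label{sharp}
Let $p=1$ and $\tau=0$. There is a sequence of data satisfying \eqref{coeff} with $K=K(d)$, and of parameters and grids satisfying Assumption \ref{A1}, such that $N\to\infty$ and
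\[
\|\tilde v(1)-v(1)\|_\infty\ge(2/21)^d\,N^d\frac\epsilon h,\qquad h^{1/4}+\frac{2^{-N}}h=o\Big(N^d\frac\epsilon h\Big).
\]
\end{proposition}
\begin{proof}
Let $\psi$ be the sum of all the one-dimensional hat functions of levels $1,\dots,k$. Then $0\le\psi\le k$, $\Lip\psi\le2^{k+1}$, $\psi(0)=0$ and $\psi(1/3)=2k/3$. Take $\sigma$, $b$, $c$ and $g$ equal to zero, and
\[
f(x)=\eta\prod_{i=1}^d\psi(x_i),\qquad\eta=2^{-k}k^{-d}.
\]
Then \eqref{coeff} holds and $v=tf$. Choose $h=2^{-5k}$, $N=7k$, $\epsilon=h\eta$ and $G(t_j)=\{0\}$. By induction, $\tilde v(t_j)=0$ for all $j$ and $u(t_j)=hf$ for $j\ge1$. The surpluses of $hf$ are $0$ or $\epsilon$, so Assumption \ref{A1} holds. At $t=1$ and $x=(1/3,\dots,1/3)$, the error is $(2/3)^d2^{-k}=(2/21)^dN^d\epsilon/h$. On the other hand, $h^{1/4}+2^{-N}/h=2^{-5k/4}+2^{-2k}$.
\end{proof}

\subsection{A regular solution with a nondifferentiable Hamiltonian}
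We show that Assumption \ref{A2}(ii) cannot be dropped, whatever the method. An algorithm \emph{inspects} a point $x$ when it receives all the data at $x$, for every $t$ and $a$. It may choose the points adaptively and at random. The example adapts to smooth solutions of \eqref{hjb} a device from lower bounds for Markov decision processes \cite{WSG}: the value is a quadratic function of the distance to a hidden point, and is damped geometrically in time.

\begin{theorem}\label{th3}
Let $s\ge1$. There is $K=K(d)$ with the following property. Consider the problems \eqref{hjb} with $\sigma_a=0$, $c_a=0$ and $g=0$ which satisfy \eqref{coeff}, and whose solution is smooth with
\begin{equation}\label{class}
|\partial_t^{k_0}\partial^{\underline k}v|\le1\qquad\text{for }k_0\le s,\ |\underline k|_\infty\le s .
\end{equation}
Suppose that, on each of them, an algorithm inspects at most $\mathcal N$ points and returns $v(1,0)$ within $\epsilon$ with probability at least $1/2$. If $\epsilon\le\epsilon_0(d,s)$, then
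\[
\mathcal N\ge\tfrac14(16\epsilon)^{-d/(2s)} .
\]
\end{theorem}
\begin{proof}
Define $r$ by $r^{2s}=16\epsilon$, and let $\nu=\lceil sd\ln(1/r)\rceil$. We may assume $r\le1/8$.

\emph{The solutions.} Let $\gamma$ be the convolution of $\dist(\cdot,\Z)$ with a fixed even mollifier, rescaled to $[-r/4,r/4]$. Then $0\le\gamma\le1/2$, $|\gamma'|\le1$, and $|\gamma^{(k)}|\le C_kr^{1-k}$ for $k\ge1$. Moreover $\gamma=\dist(\cdot,\Z)$ outside the set $\Sigma=\{\dist(\cdot,\frac12\Z)\le r/4\}$, which has measure $r$ per period. For a hidden point $y\in\T^d$, put
\[
\Phi(x)=\sum_{i=1}^d\gamma(\nu x_i-y_i),\qquad \omega(x)=\max_i|\gamma'(\nu x_i-y_i)| .
\]
Fix three smooth monotone functions, independent of $r$:
\begin{itemize}
\item $\psi$ on $\R$, with $\psi(\xi)=0$ for $\xi\le0$ and $\psi(\xi)=\xi^2$ for $\xi\ge1$;
\item $\vartheta$ on $[0,1]$, with $\vartheta(0)=-d$ and $\vartheta=1$ on $[1/2,1]$;
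\item $\zeta$ on $[0,1]$, with $\zeta=1$ on $[0,1/2]$ and $\zeta(1)=0$.
\end{itemize}
We set
\[
\lambda(t)=r^{2s}\exp(-\nu\zeta(t)),\qquad v(t,x)=-\lambda(t)\,\psi\big(\Phi(x)+\vartheta(t)\big).
\]
Then $v(0)=0$ and $\lambda'=-\nu\zeta'\lambda\ge0$. Below, $\psi$ and $\psi'$ are evaluated at $\Phi+\vartheta$.

For $t\le1/2$, $\lambda$ is constant and at most $r^{2s+sd}$. Each of the at most $sd$ space derivatives costs a factor at most $C\nu/r$, so the derivatives in \eqref{class} are $O(r^{2s}\nu^{sd})$. For $t\ge1/2$, $v=-\lambda(1+\Phi)^2$ is a sum of terms which involve at most two space coordinates. The same derivatives are then $O(r^{2s}\nu^s\cdot\nu^{2s}r^{2-2s})=O(r^2\nu^{3s})$. Thus \eqref{class} holds for $r$ small.

\emph{The data.} The controls are the pairs $a=(a',\rho)$ with $a'\in\R^d$, $\sum_i|a'_i|\le1$ and $0\le\rho\le d+1$. Let
\begin{gather*}
b_a=(\vartheta'/\nu-\zeta'\rho)\,a',\qquad f_a=\lambda'\rho^2-R,\\
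R=\lambda\vartheta'\psi'\,(1-\omega)+\lambda'\psi\,(1-\omega^2).
\end{gather*}
We have $|b_a|_1\le C(d)$ and $|f_a|_1=O(r^{2s-1}\nu^2)$, so \eqref{coeff} holds. Since $\max_i|\partial_{x_i}v|=\lambda\nu\psi'\omega$,
\[
\inf_a(b_a\cdot Dv+f_a)=-\lambda\vartheta'\psi'\omega+\lambda'\min_{0\le\rho\le d+1}(\rho^2-\rho\psi'\omega)-R .
\]
When $\lambda'\ne0$ we have $\vartheta=1$. The minimum is then attained at $\rho=(1+\Phi)\omega$ and equals $-\psi\omega^2$. So the right side is $-\lambda\vartheta'\psi'-\lambda'\psi=\partial_tv$, and $v$ solves \eqref{hjb}.

\emph{The information.} The data depend on $y$ only through $R$, and $R(\cdot,x)=0$ unless $\nu x_i-y_i\in\Sigma$ for all $i$. Draw $y$ uniformly. For a fixed $x$, this last event has probability $r^d$.

Fix the internal randomness of the algorithm. Run it with the answers corresponding to $R\equiv0$, allowing at most $\mathcal N$ inspections, and let $v^*$ be its output ($0$ if there is none). Neither $v^*$ nor the inspected points depend on $y$. Outside a set of $y$ of probability at most $\mathcal Nr^d$, the run on the true data is identical and returns $v^*$.

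Now $v(1,0)=-r^{2s}\big(1+\sum_i\gamma(-y_i)\big)^2$ and $\epsilon=r^{2s}/16$. Given $y_2,\dots,y_d$, the inequality $|v(1,0)-v^*|\le\epsilon$ confines $\gamma(-y_1)$ to an interval of length at most $1/16$. This has probability at most $2/16+r\le1/4$. Averaging over the internal randomness gives $1/2\le\mathcal Nr^d+1/4$, which is the claim.
\end{proof}

\end{document}
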